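\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Gen}{\operatorname{Gen}}
\newcommand{\Com}{\operatorname{Com}}
\newcommand{\Pairs}{\mathcal{P}_W}
\newcommand{\up}{{\uparrow}}

\title{Definite Iterated Revision with Belief Algebras:\\ A Fixed-Point Characterization and Its Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belief algebras describe incomplete beliefs by comparing sets of worlds. Meng, Long, Sioutis and Zhou showed that, over finitely many worlds, six postulates determine how one belief algebra is revised by another. They describe the result as a deductive closure, and their algorithm is exponential in the number of worlds. We strengthen their theorem. We classify all operators that satisfy the five postulates other than the one for breaking ties. For each of them, we characterize the result of any finite sequence of revisions by a single greatest fixed point on sets of worlds. Both results also hold for infinitely many worlds, provided the conjunction rule of belief algebras is imposed on arbitrary families. Now suppose that the worlds and the generators of the inputs are listed explicitly. For the operator singled out by all six postulates, each revision and each query then takes time linear in the size of the history. In contrast, one revision of an algebra with $O(n^2)$ generators on $n$ worlds can produce an algebra that needs $2^{n-o(n)}$ generators. When sets of worlds are given by formulas, inference for this operator is PSPACE-complete, even if the agent starts with no beliefs and receives one conditional at a time.
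\end{abstract}

\section{Introduction}

An agent that acts over a long period must keep adjusting its beliefs to what it learns. The AGM theory~\cite{agm} describes a single adjustment, and the theory of Darwiche and Pearl~\cite{dp} describes successive ones. Neither prescribes one particular outcome. Meng, Long, Sioutis and Zhou~\cite{mlsz} obtained a definite outcome by representing both beliefs and evidence as \emph{belief algebras}~\cite{mkl}. Their main theorem~\cite[Theorem~5]{mlsz} states that, over a finite set of worlds, an operator $\bullet$ satisfying six postulates (RA1)--(RA6) must be given by
\begin{equation}\label{eq:old}
G_1\bullet G_2=\Gen\bigl((G_1\cup G_2)\cap(\Com(G_1)\bullet\Com(G_2))\bigr).
\end{equation}
Here $\Gen$ is deductive closure, $\Com$ completes a belief algebra to a total preorder, and total preorders are combined lexicographically.

\paragraph{Motivation}
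Equation~\eqref{eq:old} fixes the result but does not say which preferences belong to it. To find out, one intersects two relations on the power set and closes the intersection under inference rules. In a sequence of revisions, these operations alternate. The algorithm of~\cite{mlsz} therefore takes time exponential in the number of worlds, and reducing this cost is left open there. One would like a form of the theorem that describes the preferences directly, after any number of steps.

\paragraph{Contributions}
Our main result, Theorem~\ref{thm:main}, has weaker hypotheses and a stronger conclusion than the theorem of~\cite{mlsz}. It drops (RA4) and determines all operators satisfying the other five postulates. It allows infinitely many worlds, with the conjunction rule (A4) read for arbitrary families. Most importantly, it replaces all the closures in a sequence of $k$ revisions by one system of $k+1$ inclusions between sets of worlds.

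We then study the operator determined by all six postulates, on a finite set of $n$ worlds.
\begin{itemize}
\item Suppose the initial state and $k$ pieces of evidence are given by lists of generators, and let $N$ be their total length plus $(k+1)n$. Each revision and each preference query can be carried out in time $O(N)$ (Theorem~\ref{thm:alg}). This answers the question of~\cite{mlsz}.
\item The algorithm stores the result implicitly, and it could not list generators instead. A single revision by a formula can raise the number of generators needed from $O(n^2)$ to $2^{n-o(n)}$, while $2^n$ always suffice (Theorem~\ref{thm:size}).
\item If generators are given by propositional formulas, inference is PSPACE-complete, already for single conditionals and a trivial initial state. It is in $\Delta_2^p$ if all but a bounded number of the pieces of evidence are plain formulas (Theorem~\ref{thm:pspace}).
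\end{itemize}

\paragraph{Organization}
Section~2 reviews earlier work, and Section~3 fixes definitions. Section~4 describes belief algebras through the worlds they dominate. Section~5 treats complete algebras, and Section~6 proves the main theorem. Section~7 contains the algorithm and the lower bounds. Section~8 concludes.

\section{Related Work}

Meng, Kou and Li~\cite{mkl} introduced belief algebras and their backbones. The postulates studied here are those of Meng et al.~\cite{mlsz}, which is the closest earlier work. We reuse their argument that (RA2), (RA5) and (RA6) force~\eqref{eq:old}. On total preorders, their operator is the one of Benferhat et al.~\cite{bkpp}.

Belief algebras are closely related to preferential consequence relations. Marti and Pinosio~\cite{mp} established a duality between an infinitary version of such relations and convex geometries, and our treatment of infinite sets of worlds is in the same spirit. For a single finite set of generators, Lemma~\ref{lem:gen} is a form of the tolerance test for conditional knowledge bases, and the backbone corresponds to the ranking of System~Z; see Goldszmidt and Pearl~\cite{gp}. Yoshikawa, Hirai and Makino~\cite{yhm} gave a linear-time inference algorithm for one set of rules in the language of antimatroids. This is essentially the case $k=0$ of Theorem~\ref{thm:alg}. By Theorem~\ref{thm:size}, one cannot handle revision efficiently by computing a new set of rules and running their algorithm on it. We also use two standard ideas: Beki\'c's principle that nested fixed points of the same kind can be computed simultaneously~\cite{bekic}, and the counter technique of Dowling and Gallier~\cite{dg}.

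For total preorders, Liberatore~\cite{lib24} showed that a history of revisions can be a compact representation of a state. He also showed that inference after a mixed sequence of lexicographic, natural, restrained and several other revisions by formulas is $\Delta_2^p$-complete~\cite{lib21}. In our PSPACE-hardness proof, revision is made to merge two total preorders level by level. This merge is an instance of the synchronous TeamQueue combinator of Booth and Chandler~\cite{bc}.

\section{Preliminaries}

\subsection{Belief Algebras}

Let $W$ be a nonempty set of worlds, and let $\Pairs$ be the set of ordered pairs of disjoint subsets of $W$. We do not assume that $W$ is finite until Section~7. For a formula $\mu$, we write $[\mu]$ for its set of models.

\begin{definition}
A set $G\subseteq\Pairs$, where $U\gg V$ stands for $(U,V)\in G$, is a \emph{belief algebra} if:
\begin{itemize}
\item[(A1)] $U\gg\emptyset$ exactly when $U\ne\emptyset$;
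\item[(A2)] $U\gg V$ and $V\gg U$ never both hold;
\item[(A3)] $U\gg V$ implies $U'\gg V'$ for all disjoint $U'\supseteq U$ and $V'\subseteq V$;
\item[(A4)] if $U_i\gg V_i$ for all $i$ in a nonempty index set and $U_i\cup V_i$ does not depend on $i$, then $\bigcap_iU_i\gg\bigcup_iV_i$.
\end{itemize}
\end{definition}

For finite $W$, (A4) follows from its binary case, so this is the definition of~\cite{mkl,mlsz}. By (A1) and (A3), $U\gg V$ implies $U\ne\emptyset$. The intersection of two belief algebras is a belief algebra. The \emph{trivial} algebra consists of the pairs $(U,\emptyset)$ with $U\neq\emptyset$.

For $\Omega\subseteq\Pairs$, let $\Gen(\Omega)$ be the least set that contains $\Omega$ and the trivial algebra and is closed under (A3) and (A4). We call $\Omega$ \emph{consistent} if some belief algebra contains it. In that case $\Gen(\Omega)$ is the least such algebra.

A well-founded total preorder on $W$ defines a belief algebra $R$, in which a disjoint pair satisfies $U\gg V$ when some world of $U$ is strictly below every world of $V$. Such an $R$ is a \emph{complete belief algebra} (CBA). We identify it with its preorder, write $\prec_R$ and $\sim_R$ for strict preference and ties, and call the classes of $\sim_R$ its \emph{levels}. Levels are listed from the most plausible one onwards.

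If $W$ is finite, every belief algebra $G$ has a unique partition of $W$ into nonempty sets $L_0\gg L_1\gg\cdots$ such that no two disjoint nonempty subsets of the same $L_i$ are comparable~\cite{mkl}. This is the \emph{backbone} of $G$, and $\Com(G)$ is the CBA with these levels. Lemma~\ref{lem:backbone} extends both notions to arbitrary $W$. We write $G\le G'$ if $G\subseteq G'$ and $\Com(G)=\Com(G')$.

\subsection{Revision Postulates}

An \emph{operator} $\bullet$ maps a current belief algebra $G_1$ and an evidence algebra $G_2$ to a belief algebra. The postulates of~\cite{mlsz} are as follows.
\begin{itemize}
\item[(RA1)] $G_2\subseteq G_1\bullet G_2$.
\item[(RA2)] $G_1\bullet G_2$ is generated by a subset of $G_1\cup G_2$.
\item[(RA3)] If $G_1$ and $G_2$ are complete, so is $G_1\bullet G_2$.
\item[(RA4)] If $G_1$ and $G_2$ are complete and $u\sim_{G_2}v$, then $(\{u\},\{v\})\in G_1\bullet G_2$ iff $u\prec_{G_1}v$.
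\item[(RA5)] $G_1\le G_1'$ and $G_2\le G_2'$ imply $G_1\bullet G_2\subseteq G_1'\bullet G_2'$.
\item[(RA6)] No $\Omega\subseteq G_1\cup G_2$ satisfies $G_1\bullet G_2\subsetneq\Gen(\Omega)\subseteq\Com(G_1)\bullet\Com(G_2)$.
\end{itemize}

\section{Exploring Belief Algebras through Dominated Worlds}

We first replace relations between sets by monotone maps on sets.

\begin{definition}
For $\Omega\subseteq\Pairs$ and $X\subseteq W$, the set of worlds \emph{dominated} by $X$ is
\[
D_\Omega(X)=\bigcup\{B\mid (A,B)\in\Omega,\ A\subseteq X\}.
\]
\end{definition}

This set is monotone in both $\Omega$ and $X$, and $D_{\Omega\cup\Omega'}(X)=D_\Omega(X)\cup D_{\Omega'}(X)$. For a CBA $R$, we have $D_R(X)=\{v\mid u\prec_Rv\text{ for some }u\in X\}$.

\begin{lemma}\label{lem:basic}
Suppose $G$ and $G'$ are belief algebras, and $\gg$ is the relation of $G$.
\begin{enumerate}
\item[(1)] $v\in D_G(X)$ iff $X\setminus\{v\}\gg\{v\}$.
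\item[(2)] If $\emptyset\ne V\subseteq X\cap D_G(X)$, then $X\setminus V\gg V$.
\item[(3)] For $(U,V)\in\Pairs$, we have $U\gg V$ iff $U\neq\emptyset$ and $V\subseteq D_G(U)$.
\item[(4)] $D_{G\cap G'}(X)=D_G(X)\cap D_{G'}(X)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $A\gg B$, $A\subseteq X$ and $v\in B$, then $A\subseteq X\setminus\{v\}$, and (A3) gives $X\setminus\{v\}\gg\{v\}$. The converse in (1) is immediate. For (2), apply (A4) to the pairs $(X\setminus\{v\},\{v\})$ with $v\in V$. The forward direction of (3) is clear. The backward direction is (A1) if $V=\emptyset$, and is (2) with $X=U\cup V$ otherwise. Finally, (4) follows from (1).
\end{proof}

Thus $D_G$ determines $G$, and intersections are easy to express. The next lemma expresses closure.

\begin{lemma}\label{lem:gen}
Suppose $\Omega$ is consistent and $G=\Gen(\Omega)$. For every $U\subseteq W$, the set $D_G(U)$ is the greatest $X$ with $X\subseteq D_\Omega(U\cup X)$. It satisfies this inclusion with equality.
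\end{lemma}
\begin{proof}
By the Knaster--Tarski theorem, a greatest such set $F(U)$ exists and satisfies the equality. The map $F$ is monotone. If $X=F(U)$ is nonempty, then $X\subseteq D_G(U\cup X)$, so $U\setminus X\gg X$ by Lemma~\ref{lem:basic}(2). Hence $F(U)\subseteq D_G(U)$.

For the other inclusion, let $G'=\{(A,B)\in\Pairs\mid B\subseteq F(A)\}$. This set contains $\Omega$ and the trivial algebra, and it is closed under (A3). To check (A4), take pairs $(A_i,B_i)\in G'$ with a common union. Put $A=\bigcap_iA_i$ and $X=\bigcup_iF(A_i)$. A world of $A_i\setminus A$ lies outside some $A_j$, so it lies in $B_j\subseteq X$. Therefore
\[
F(A_i)\subseteq D_\Omega(A_i\cup F(A_i))\subseteq D_\Omega(A\cup X)
\]
for every $i$. It follows that $\bigcup_iB_i\subseteq X\subseteq F(A)$. So $G'$ is closed under (A4), and $G\subseteq G'$. Since $F$ is monotone, $D_G(U)\subseteq F(U)$.
\end{proof}

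For a belief algebra $G$, define sets indexed by ordinals by
\[
W_0=W,\qquad W_{\alpha+1}=D_G(W_\alpha),\qquad W_\lambda=\bigcap_{\alpha<\lambda}W_\alpha\quad\text{for limit }\lambda.
\]
We write $W_\alpha^G$ when $G$ is not clear from the context.

\begin{lemma}\label{lem:backbone}
The sets $W_\alpha$ decrease strictly until they become empty. The nonempty sets $L_\alpha=W_\alpha\setminus W_{\alpha+1}$ partition $W$, and they form the backbone of $G$ when $W$ is finite. For arbitrary $W$, call them the \emph{levels} of $G$, and let $\Com(G)$ be the CBA with these levels. Then:
\begin{enumerate}
\item[(1)] $G\subseteq\Com(G)$, with equality if $G$ is complete;
\item[(2)] if $G=\Gen(\Omega)$, then $W_{\alpha+1}=D_\Omega(W_\alpha)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Monotonicity and transfinite induction give $W_{\alpha+1}\subseteq W_\alpha$. If $W_\alpha\neq\emptyset$, then $L_\alpha\gg W_{\alpha+1}$ by (A1) or Lemma~\ref{lem:basic}(2), so $L_\alpha\ne\emptyset$. The sequence therefore reaches $\emptyset$, and each world leaves it at a successor stage. By (A3), $L_\alpha\gg L_{\alpha+1}$. If $U\gg V$ with $U\subseteq W_\alpha$, then $V\subseteq W_{\alpha+1}$. In particular, no two disjoint nonempty subsets of $L_\alpha$ are comparable, so for finite $W$ we have found the backbone. Applying the same observation to the least $\alpha$ with $U\cap L_\alpha\ne\emptyset$ gives $G\subseteq\Com(G)$. If $G$ is complete, $L_\alpha$ is the set of minimal worlds of $W_\alpha$, so $\Com(G)=G$. Finally, Lemma~\ref{lem:gen} gives $W_{\alpha+1}=D_\Omega(W_\alpha\cup W_{\alpha+1})=D_\Omega(W_\alpha)$.
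\end{proof}

\section{Special Case: Complete Beliefs and Complete Evidence}

We now determine what (RA1)--(RA3) allow when both inputs are complete. For a CBA $R$ and a world $u$, put $\up_Ru=\{u\}\cup\{w\mid u\prec_Rw\}$. This set omits the other worlds tied with $u$.

\begin{lemma}\label{lem:crit}
Suppose $R$ is a CBA and $\Omega\subseteq R$. Then $\Gen(\Omega)=R$ iff $v\in D_\Omega(\up_Ru)$ whenever $u\prec_Rv$.
\end{lemma}
\begin{proof}
Let $X_u=D_R(\{u\})$. The condition says that $X_u\subseteq D_\Omega(\{u\}\cup X_u)$ for all $u$. It is necessary by Lemma~\ref{lem:gen}. If it holds, Lemmas~\ref{lem:gen} and~\ref{lem:basic}(3) give $(\{u\},X_u)\in\Gen(\Omega)$ for all $u$. Every pair of $R$ follows from one of these by (A3).
\end{proof}

\begin{theorem}\label{thm:cba}
Suppose $P$, $Q$ and $R$ are CBAs. Then $R$ contains $Q$ and is generated by a subset of $P\cup Q$ iff the following conditions hold.
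\begin{itemize}
\item[(K1)] If $u\prec_Qv$, then $u\prec_Rv$.
\item[(K2)] If $u\prec_Rv$, then some $w\in\up_Ru$ satisfies $w\prec_Pv$ or $w\prec_Qv$.
\end{itemize}
In that case $R=\Gen((P\cap R)\cup Q)$.
\end{theorem}
\begin{proof}
Condition (K1) is equivalent to $Q\subseteq R$. Assume it, and put $\Omega^*=(P\cup Q)\cap R=(P\cap R)\cup Q$. Any subset of $P\cup Q$ that generates $R$ lies in $\Omega^*$. Hence such a subset exists iff $\Gen(\Omega^*)=R$. By Lemmas~\ref{lem:crit} and~\ref{lem:basic}(4), this means that $u\prec_Rv$ implies
\[
v\in\bigl(D_P(\up_Ru)\cap D_R(\up_Ru)\bigr)\cup D_Q(\up_Ru).
\]
Since $u\prec_Rv$ already gives $v\in D_R(\up_Ru)$, this is (K2).
\end{proof}

\begin{definition}
A \emph{kernel} is a map $\circ$ that assigns to each pair of CBAs $P,Q$ a CBA $R=P\circ Q$ satisfying (K1) and (K2). The \emph{lexicographic kernel} is defined by letting $u\prec_Rv$ iff $u\prec_Qv$, or $u\sim_Qv$ and $u\prec_Pv$.
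\end{definition}

The lexicographic preorder is total and well-founded, and it satisfies (K2) with $w=u$.

\begin{example}
The map $P\circ Q=Q$ is a kernel. So is the map that uses $P$ to break ties in the first level of $Q$ only. A kernel may even reverse an old preference on which the evidence is silent. Let $P$ be $3\prec1\prec2$, let $Q$ be $1\sim2\prec3$, and let $R$ be $2\prec1\prec3$. Then (K1) and (K2) hold, with $w=3$ justifying $2\prec_R1$.
\end{example}

\section{Iterated Revision with Arbitrary Belief Algebras}

A \emph{history} is a sequence $\Omega_0,\dots,\Omega_k$ of consistent subsets of $\Pairs$. The initial state is $G_0=\Gen(\Omega_0)$, and the evidence at time $t\geq1$ is $G_t=\Gen(\Omega_t)$. One may always take $\Omega_t=G_t$. Given an operator $\bullet$, put
\[
H_0=G_0,\qquad H_t=H_{t-1}\bullet G_t,\qquad R_t=\Com(H_{t-1})\bullet\Com(G_t)\qquad(1\le t\le k).
\]
Under (RA3), each $R_t$ is just a total preorder. We will see that nothing else about the intermediate states has to be remembered.

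\begin{definition}\label{def:witness}
A \emph{witness} for $U\subseteq W$ is a tuple $(X_0,\dots,X_k)$ of subsets of $W$ such that, with $Y_t=U\cup X_t\cup X_{t+1}\cup\dots\cup X_k$,
\begin{equation}\label{eq:witness}
\begin{aligned}
X_0&\subseteq D_{\Omega_0}(Y_0),\\
X_t&\subseteq D_{\Omega_t}(Y_t)\cup\bigl(X_{t-1}\cap D_{R_t}(Y_t)\bigr)\qquad(1\le t\le k).
\end{aligned}
\end{equation}
\end{definition}

Informally, a world is dominated at time $t$ either because of the new evidence, or because it was dominated before and $R_t$ agrees.

\begin{theorem}[Main theorem]\label{thm:main}
Let $W$ be any nonempty set.
\begin{enumerate}
\item[(1)] Restriction to CBAs is a bijection from the operators satisfying (RA1)--(RA3), (RA5) and (RA6) onto the kernels. The operator with kernel $\circ$ is
\begin{equation}\label{eq:op}
G_1\bullet G_2=\Gen((G_1\cap R)\cup G_2),\qquad R=\Com(G_1)\circ\Com(G_2).
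\end{equation}
\item[(2)] Exactly one of these operators satisfies (RA4), namely the one with the lexicographic kernel.
\item[(3)] For each operator in (1), each history and each $U\subseteq W$, there is a componentwise greatest witness for $U$, and its last component is $D_{H_k}(U)$. Consequently, a pair $(U,V)\in\Pairs$ belongs to $H_k$ iff $U\ne\emptyset$ and $V\subseteq X_k$ for some witness for $U$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Let $\circ$ be a kernel, and define $\bullet$ by~\eqref{eq:op}. By Lemma~\ref{lem:backbone} and (K1), $G_2\subseteq R$. Hence
\[
\Omega^*=(G_1\cap R)\cup G_2=(G_1\cup G_2)\cap R
\]
is consistent, and $G_1\bullet G_2$ is a belief algebra. Postulates (RA1) and (RA2) are immediate. On CBAs, $\bullet$ agrees with $\circ$ by Theorem~\ref{thm:cba}, which gives (RA3). Enlarging the inputs without changing their completions leaves $R$ fixed and enlarges $\Omega^*$, which gives (RA5). If $\Omega\subseteq G_1\cup G_2$ and $\Gen(\Omega)\subseteq R$, then $\Omega\subseteq\Omega^*$, which gives (RA6).

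Conversely, let $\bullet$ satisfy the five postulates. By (RA1)--(RA3) and Theorem~\ref{thm:cba}, its restriction to CBAs is a kernel $\circ$. Define $R$ and $\Omega^*$ as above. We now argue as in~\cite{mlsz}. By (RA2), $G_1\bullet G_2=\Gen(\Omega)$ for some $\Omega\subseteq G_1\cup G_2$. Since $G_i\le\Com(G_i)$, (RA5) gives $\Omega\subseteq R$. Thus $G_1\bullet G_2\subseteq\Gen(\Omega^*)\subseteq R$, and (RA6) gives~\eqref{eq:op}.

(2) Condition (K1) fixes $P\circ Q$ on the pairs of worlds that are not tied in $Q$. Postulate (RA4) says that $P\circ Q$ agrees with $P$ on the remaining pairs. Together they describe the lexicographic kernel.

(3) The right-hand sides of~\eqref{eq:witness} are monotone in $(X_0,\dots,X_k)$. So there is a greatest witness, and it satisfies~\eqref{eq:witness} with equalities. We identify its last component by induction on $k$, for all $U$ at once. The case $k=0$ is Lemma~\ref{lem:gen}.

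Let $k\ge1$. By~\eqref{eq:op}, $H_k=\Gen((H_{k-1}\cap R_k)\cup\Omega_k)$. By Lemmas~\ref{lem:gen} and~\ref{lem:basic}(4), $D_{H_k}(U)$ is the greatest $X$ such that
\begin{equation}\label{eq:step}
X\subseteq D_{\Omega_k}(U\cup X)\cup\bigl(D_{H_{k-1}}(U\cup X)\cap D_{R_k}(U\cup X)\bigr).
\end{equation}
The inclusions of~\eqref{eq:witness} with $t<k$ say exactly that $(X_0,\dots,X_{k-1})$ is a witness for $U\cup X_k$ in the history $\Omega_0,\dots,\Omega_{k-1}$.

Suppose $(X_0,\dots,X_k)$ is a witness for $U$. By induction, $X_{k-1}\subseteq D_{H_{k-1}}(U\cup X_k)$. Hence $X_k$ satisfies~\eqref{eq:step}, and $X_k\subseteq D_{H_k}(U)$. Conversely, put $X_k=D_{H_k}(U)$, and let $(X_0,\dots,X_{k-1})$ be the greatest witness for $U\cup X_k$ in the shorter history. By induction, $X_{k-1}=D_{H_{k-1}}(U\cup X_k)$. Then~\eqref{eq:step} is the last inclusion of~\eqref{eq:witness}, so $(X_0,\dots,X_k)$ is a witness for $U$. The final assertion follows from Lemma~\ref{lem:basic}(3).
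\end{proof}

For finite $W$, parts (1) and (2) contain the theorem of~\cite{mlsz}. Part (3) also yields the levels of $H_k$, by Lemma~\ref{lem:backbone}, and hence the next preorder $R_{k+1}$. The whole iteration can therefore be carried out without forming any closure.

\begin{example}
Consider the running example of~\cite{mlsz}, with $W=\{1,2,3,4\}$ and the lexicographic kernel. Let
\[
\Omega_0=\{(\{1\},\{3,4\}),(\{2\},\{3,4\})\},\qquad\Omega_1=\{(\{1,4\},\{2,3\})\}.
\]
Then $R_1$ is $1\prec4\prec2\prec3$. The tuple $(\{3,4\},\{2,3,4\})$ is a witness for $\{1\}$, so $\{1\}\gg\{2,3,4\}$ after revision. In a witness for $\{4\}$, world $1$ occurs in neither component. Hence $X_1\subseteq X_0\subseteq\{3,4\}$, which forces $X_0=X_1=\emptyset$. So $\{4\}\not\gg\{3\}$ after revision, although $4\prec_{R_1}3$.
\end{example}

\section{An Efficient Algorithm, Lower Bounds and Discussion}

From now on, $W$ is finite, $n=|W|$, and $\bullet$ is the operator satisfying (RA1)--(RA6).

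\subsection{Algorithm}

Suppose sets of worlds are given as lists, and put
\[
N_k=(k+1)n+\sum_{t=0}^k\ \sum_{(A,B)\in\Omega_t}(|A|+|B|).
\]
Running times refer to a unit-cost random access machine.

\begin{theorem}\label{thm:alg}
A history can be processed online so that step $k$ takes time $O(N_k)$. This step returns the backbone of $H_k$ and a data structure of size $O(N_k)$. From the data structure, one can compute $D_{H_k}(U)$ for any $U$, and decide any query $(U,V)\in H_k$, in time $O(N_k)$.
\end{theorem}
\begin{proof}
Suppose first that $R_1,\dots,R_k$ are known, and let $\ell_t(w)\in\{0,\dots,n-1\}$ be the index of the level of $w$ in $R_t$. We write~\eqref{eq:witness} as a system $\mathcal C_k$ of monotone Boolean equations. Its inputs $y_{k+1,w}$ state whether $w\in U$. For $0\le t\le k$, its equations are
\begin{align*}
y_{t,w}&=y_{t+1,w}\vee x_{t,w},\\
g_{t,A,B}&=\bigwedge_{w\in A}y_{t,w}&&\text{for }(A,B)\in\Omega_t,\\
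e_{t,0}=0,\qquad e_{t,i+1}&=e_{t,i}\vee\bigvee_{\ell_t(w)=i}y_{t,w}&&\text{for }t\ge1,\ 0\le i<n,\\
x_{t,w}&=\bigl(x_{t-1,w}\wedge e_{t,\ell_t(w)}\bigr)\vee\bigvee_{(A,B)\in\Omega_t,\ w\in B}g_{t,A,B},
\end{align*}
where the first term of the last line is omitted for $t=0$. If $x_{t,w}$ expresses $w\in X_t$, then $y_{t,w}$ expresses $w\in Y_t$, and $e_{t,\ell_t(w)}$ expresses $w\in D_{R_t}(Y_t)$. The greatest solution is therefore the greatest witness. By Theorem~\ref{thm:main}, its \emph{outputs} $x_{k,w}$ describe $D_{H_k}(U)$.

The system is a network of AND and OR gates, possibly cyclic, with $O(N_k)$ gates and wires. Start with all gates at $1$, and switch a gate to $0$ whenever its arguments make it false. By induction on the order of switching, a switched gate is $0$ in every solution. When no switch is possible, the current values form a solution, which must be the greatest. With a counter at each OR gate, every wire is processed at most once. This gives the query time.

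If further inputs are set to $0$ later, all earlier switches remain justified, so the propagation can be resumed. An entire decreasing sequence of input sets thus costs $O(N_k)$ in total. We apply this to $W_0=W$ and $W_{i+1}=D_{H_k}(W_i)$. The outputs switched in round $i$ form the level $L_i$, and setting the corresponding inputs to $0$ starts round $i+1$. So the whole backbone is found in time $O(N_k)$.

It remains to obtain $R_k$ for $k\geq1$. The backbone of $H_{k-1}$ is known from the previous step. The backbone of $G_k$ is found by applying the procedure above to the history consisting of $\Omega_k$ alone. A radix sort by the two level indices gives $R_k$ in time $O(n)$.
\end{proof}

Algorithm~\ref{alg} summarizes one step. In particular, a single revision takes linear time, and a whole history takes time $O((k+1)N_k)$.

\begin{algorithm}[ht]
\caption{Step $k\ge1$ of definite revision.}\label{alg}
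\KwIn{The system $\mathcal C_{k-1}$, the backbone of $H_{k-1}$, and evidence $\Omega_k$.}
\KwOut{The system $\mathcal C_k$ and the backbone of $H_k$.}
Compute the backbone of $\Gen(\Omega_k)$\;
Obtain $R_k$ by sorting by this backbone, breaking ties by the backbone of $H_{k-1}$\;
Extend $\mathcal C_{k-1}$ to $\mathcal C_k$, and set all inputs and gates to $1$\;
\While{some world has no level}{
  Propagate zeros until no gate changes\;
  Make the worlds whose outputs have just become $0$ the next level\;
  Set the inputs of these worlds to $0$\;
}
\end{algorithm}

\subsection{The Number of Generators}

One might prefer to keep a short generating set of the current state. We show that such a set need not exist.

For disjoint nonempty $A$ and $B$, write $G\bullet(A,B)$ for $G\bullet\Gen(\{(A,B)\})$. The pair $(A,B)$ belongs to the CBA with levels $W\setminus B$ and $B$. By Lemma~\ref{lem:backbone}(2), these are also the levels of the algebra it generates. Let $G^B$ be the CBA obtained from $\Com(G)$ by moving $B$ behind $W\setminus B$, keeping the order within each part. Then
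\begin{equation}\label{eq:pair}
G\bullet(A,B)=\Gen\bigl((G\cap G^B)\cup\{(A,B)\}\bigr).
\end{equation}
As in~\cite{mlsz}, a satisfiable formula $\mu$ is represented by the pair $([\mu],[\neg\mu])$.

\begin{theorem}\label{thm:size}
For every sufficiently large $n$, there are a belief algebra $G$ on $n$ worlds with $O(n^2)$ generators and a set $A$ such that every generating set of $G\bullet(A,W\setminus A)$ has at least $2^{n-o(n)}$ pairs. Every belief algebra on $n$ worlds has a generating set with at most $2^n$ pairs.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:basic}(3), any belief algebra $H$ is generated by the pairs $(U,D_H(U)\setminus U)$ with $U\ne\emptyset$. This proves the upper bound.

Let $b=\lfloor\log_2n\rfloor$, $d=\lfloor b/2\rfloor$ and $m=\lfloor(n-2)/(b+1)\rfloor$. Partition $W$ into $\{a\}$, $C$, $E=\{e_1,\dots,e_m\}$ and $\{v\}$. Choose disjoint subsets $C_1,\dots,C_m$ of $C$, each of size $b$. Let $G$ be generated by
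\[
(\{a\},W\setminus\{a\}),\qquad(E,\{v\}),\qquad(T,\{e_i\})\quad\text{for }1\le i\le m,\ T\subseteq C_i,\ |T|=d.
\]
There are at most $2+m2^b=O(n^2)$ of these pairs. They lie in the CBA with levels $\{a\},C,E,\{v\}$, and by Lemma~\ref{lem:backbone}(2) this CBA is $\Com(G)$.

Take $A=\{a\}\cup E$ and $B=C\cup\{v\}$. Then $G^B$ has levels $\{a\},E,C,\{v\}$. The pair $(A,B)$ lies in both $G$ and $G^B$, so~\eqref{eq:pair} gives $H:=G\bullet(A,B)=G\cap G^B$.

Let $U\subseteq C$. No generator has $a$ in its second component, so Lemma~\ref{lem:gen} gives $a\notin D_G(U)$, and then $D_G(U)\subseteq E\cup\{v\}$. It also shows that $e_i\in D_G(U)$ iff $|U\cap C_i|\ge d$, and that $v\in D_G(U)$ iff this holds for all $i$. Moreover, $D_{G^B}(U)=\{v\}$ if $U\neq\emptyset$. By Lemma~\ref{lem:basic}(4),
\[
D_H(U)=\begin{cases}\{v\}&\text{if }|U\cap C_i|\ge d\text{ for all }i,\\ \emptyset&\text{otherwise.}\end{cases}
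\]
Now suppose $H=\Gen(\Omega)$, and let $U$ consist of exactly $d$ worlds from each $C_i$. By Lemma~\ref{lem:gen}, $v\in D_\Omega(U\cup\{v\})$. So some $(A',B')\in\Omega$ has $v\in B'$ and $A'\subseteq U$. Since $v\in D_H(A')$, we must have $A'=U$. Each such $U$ thus needs its own generator, and
\[
|\Omega|\ge\binom bd^m\ge\Bigl(\frac{2^b}{b+1}\Bigr)^m=2^{n-O(n\log\log n/\log n)}.\qedhere
\]
\end{proof}

\subsection{Evidence Given by Formulas}

Now let $W$ be the set of valuations of finitely many variables, and let all sets be given by propositional formulas. The problem \textsc{Inference} asks whether a given pair belongs to $H_k$. The input contains the history, whose members are promised to be consistent. Here $n$ may be exponential in the input length. A \emph{conditional} $(\beta\mid\alpha)$ is the pair $([\alpha\wedge\beta],[\alpha\wedge\neg\beta])$, so evidence with one generator is a single conditional.

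The next lemma shows how single conditionals can rearrange a total preorder.

\begin{lemma}\label{lem:moves}
Suppose $G$ is a belief algebra.
\begin{enumerate}
\item[(1)] Let $B\ne\emptyset$, and let $z\notin B$ lie strictly above all other worlds of $W\setminus B$ in $\Com(G)$. If $G$ is complete, or if $B$ is a singleton and is the first level of $G$, then $G\bullet(\{z\},B)=G^B$.
\item[(2)] Let $G$ be complete with levels $\{a\},A_1,\dots,A_\ell,A'_1,\dots,A'_\ell,J_1,\dots,J_r$, where $\ell\geq1$. Let $B$ be the union of all $A_i$ and all $J_i$. Then $G\bullet(\{a\},B)$ has levels
\[
\{a\},\ A_1\cup A_1',\ \dots,\ A_\ell\cup A'_\ell,\ J_1,\dots,J_r.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Put $R=G^B$. We apply Lemma~\ref{lem:crit} to the generators in~\eqref{eq:pair}, all of which lie in $R$. Let $u\prec_Rv$. If $u\notin B$ and $v\in B$, then $z\in\up_Ru$, so $\up_Ru$ dominates $v$ through the pair $(\{z\},B)$. Otherwise $u$ and $v$ are both in $B$ or both outside it. Since $v\in D_R(\up_Ru)$, it suffices by Lemma~\ref{lem:basic}(4) to show $v\in D_G(\up_Ru)$. If $G$ is complete, this follows from $u\prec_Gv$. If $B=\{a\}$ is the first level of $G$, then $u,v\ne a$. In that case $a\in\up_Ru$, and $(\{a\},W\setminus\{a\})\in G$ by Lemma~\ref{lem:basic}(2).

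(2) The levels of $G^B$ are $\{a\},A'_1,\dots,A'_\ell,A_1,\dots,A_\ell,J_1,\dots,J_r$. The pair $(\{a\},B)$ lies in both $G$ and $G^B$, so the result is $G\cap G^B$. By Lemma~\ref{lem:basic}(4), each of its levels consists of those remaining worlds that are minimal among the remaining worlds for $G$ or for $G^B$. This gives the stated list.
\end{proof}

\begin{theorem}\label{thm:pspace}
\textsc{Inference} is PSPACE-complete. Hardness holds even if $G_0$ is trivial, every piece of evidence is a single conditional, and the query is $([c],[\neg c])$ for a variable $c$. For each fixed $d$, the problem is in $\Delta_2^p$ on histories in which all but at most $d$ of $\Omega_1,\dots,\Omega_k$ have the form $\{([\mu],[\neg\mu])\}$.
\end{theorem}
\begin{proof}
\emph{Hardness.} We reduce from the truth of quantified Boolean formulas $\mathsf Q_1x_1\cdots\mathsf Q_px_p\,\varphi$ with $p\geq1$, which is PSPACE-complete~\cite{sm}. Let $q_j=1$ if $\mathsf Q_j=\exists$, and $q_j=0$ otherwise. Let $f_j(x_1,\dots,x_j)\in\{0,1\}$ be the value of $\mathsf Q_{j+1}x_{j+1}\cdots\mathsf Q_px_p\,\varphi$. Thus $f_p=\varphi$, and we must find $f_0$.

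Use the variables $x_1,\dots,x_p,y_1,\dots,y_p,c,s$. Fix three worlds $a,b,z$ with $s=1$, and put $M=W\setminus\{a,b,z\}$. Call a state \emph{framed} if it is complete and $a\prec w\prec b\prec z$ for every $w\in M$. We use three procedures.

\begin{itemize}
\item \emph{Start.} Revise the trivial algebra by $(\{z\},W\setminus\{z\})$. By Lemma~\ref{lem:moves}(1), the result is the CBA $G$ with levels $\{z\}$ and $W\setminus\{z\}$. Next revise by $(M,\{b\})$. As $G\subseteq G^{\{b\}}$, the result is generated by $G$ and $(M,\{b\})$. By Lemma~\ref{lem:backbone}(2), its levels are $\{z\}$, $M\cup\{a\}$, $\{b\}$. Finally, revise by $(\{b\},\{z\})$ and then by $(\{a\},W\setminus\{a\})$. By Lemma~\ref{lem:moves}(1), the state is now framed, and $M$ is one level.

\item \emph{Sort by $S\subseteq M$.} Revise a framed state by $(\{z\},(M\setminus S)\cup\{b\})$ and then by $(\{b\},\{z\})$. By Lemma~\ref{lem:moves}(1), both results are complete, with the arrangements
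\[
a\prec S\prec z\prec M\setminus S\prec b\qquad\text{and}\qquad a\prec S\prec M\setminus S\prec b\prec z.
\]
The orders within $S$ and within $M\setminus S$ do not change.

\item \emph{Merge.} Suppose the levels in $M$ of a framed state begin with $A_1,\dots,A_\ell,A_1',\dots,A'_\ell$. Perform the revision of Lemma~\ref{lem:moves}(2), then revise by $(\{z\},\{a\})$, and then by $(\{a\},W\setminus\{a\})$. By Lemma~\ref{lem:moves}(1), the result is framed. Its levels in $M$ begin with $A_1\cup A_1',\dots,A_\ell\cup A_\ell'$, and the later levels are unchanged.
\end{itemize}

For $0\le j\le p$, let $Z_j$ be the set of worlds that satisfy $s=0$, and satisfy $x_i=c$ and $y_i=c\oplus q_i$ for all $i>j$. Here $\oplus$ is addition modulo $2$. The key
\[
\kappa_j=\bigl(x_j,\dots,x_1,\ c\oplus f_j(x_1,\dots,x_j),\ y_j,\dots,y_1\bigr)
\]
is a bijection from $Z_j$ onto $\{0,1\}^{2j+1}$. We establish the following invariant for $j=p,p-1,\dots,0$ in turn.
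\begin{quote}
$(I_j)$ The state is framed, $Z_j$ lies strictly below $M\setminus Z_j$, and $Z_j$ is ordered lexicographically by $\kappa_j$.
\end{quote}

To obtain $(I_p)$, run Start. For each coordinate of $\kappa_p$, from last to first, sort by the set of worlds of $M$ in which that coordinate is $0$. Then sort by $Z_p$. All these sets have short formulas, because $f_p=\varphi$.

Assume $(I_j)$ with $j\ge1$. The worlds of $Z_j$ with $x_j=0$ form the first $4^j$ levels in $M$, and those with $x_j=1$ form the next $4^j$. Merge these two runs of levels. Afterwards $Z_j$ is ordered by $\kappa_j$ with its first coordinate deleted. Now sort by $Z_{j-1}$. On $Z_{j-1}$ we have $x_j=c$ and $y_j=c\oplus q_j$. Writing $\bar x=(x_1,\dots,x_{j-1})$, this set is therefore ordered by
\[
\bigl(x_{j-1},\dots,x_1,\ c\oplus f_j(\bar x,c),\ c\oplus q_j,\ y_{j-1},\dots,y_1\bigr).
\]
For fixed $\bar x$, the two middle coordinates are
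\[
(f_j(\bar x,0),\,q_j)\quad\text{if }c=0,\qquad\qquad(1-f_j(\bar x,1),\,1-q_j)\quad\text{if }c=1.
\]
These two pairs are different. If $q_j=1$, the pair for $c=1$ comes first iff $1-f_j(\bar x,1)\le f_j(\bar x,0)$, that is, iff $f_j(\bar x,0)\vee f_j(\bar x,1)$. If $q_j=0$, it comes first iff $1-f_j(\bar x,1)<f_j(\bar x,0)$, that is, iff $f_j(\bar x,0)\wedge f_j(\bar x,1)$. In both cases it comes first iff $f_{j-1}(\bar x)=1$. So replacing the two middle coordinates by $c\oplus f_{j-1}(\bar x)$ does not change the order, and $(I_{j-1})$ holds.

Once $(I_0)$ holds, revise by $(\{z\},\{a\})$, which moves $a$ to the end. The resulting state is complete, and its first level is the single world of $Z_0$ with $c=f_0$. Hence it contains $([c],[\neg c])$ iff $f_0=1$. We have used $O(p)$ conditionals. Their sets are defined from the variables, $\varphi$, the sets $Z_j$ and the worlds $a,b,z$; the functions $f_j$ with $j<p$ occur only in the analysis. So the reduction takes polynomial time.

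\medskip
\emph{Membership in PSPACE.} Let $\rho(G,w)$ be the index of the level of $w$ in $G$. Then $R_t$ orders the worlds by
\[
r_t(w)=n\,\rho(G_t,w)+\rho(H_{t-1},w)\in\{0,\dots,n^2-1\}.
\]
A \emph{summary} consists of sets $\Gamma_t\subseteq\Omega_t$ for $0\le t\le k$ and thresholds $\theta_t\in\{0,\dots,n^2\}$ for $1\le t\le k$. It has polynomial length, and it describes the tuple
\[
X_0=\bigcup_{(A,B)\in\Gamma_0}B,\qquad X_t=\{w\in X_{t-1}\mid r_t(w)>\theta_t\}\cup\bigcup_{(A,B)\in\Gamma_t}B.
\]
Given $U$, begin with $\Gamma_t=\Omega_t$ and $\theta_t=0$. In each round, form the sets $Y_t$ of Definition~\ref{def:witness} from the current tuple, and replace the summary by
\[
\Gamma_t=\{(A,B)\in\Omega_t\mid A\subseteq Y_t\},\qquad\theta_t=\min\bigl(\{r_t(w)\mid w\in Y_t\}\cup\{n^2\}\bigr).
\]
By monotonicity, the sets $\Gamma_t$ only shrink and the thresholds only grow, so the summary stabilizes. The initial tuple contains every witness componentwise. Each round preserves this property, by~\eqref{eq:witness} and induction on $t$. A stable summary describes a witness, which is thus the greatest one. By Theorem~\ref{thm:main}, it describes $D_{H_k}(U)$.

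To compute $\rho(H_t,w)$, apply this method to $\Omega_0,\dots,\Omega_t$ and produce summaries of $W_1^{H_t},W_2^{H_t},\dots$ until $w$ drops out. Only a counter and a constant number of summaries are stored at a time. A round is performed by scanning all worlds. It needs values of $r_1,\dots,r_t$, and hence of $\rho(H_i,\cdot)$ for $i<t$ and of $\rho(G_i,\cdot)$ for $1\le i\le t$. The former are computed recursively. The latter are computed by the same method on one-term histories, which needs no recursion. The recursion has depth at most $k+1$, and each call uses polynomial space. One more run of the method and one more scan of the worlds decide the query by Lemma~\ref{lem:basic}(3).

\medskip
\emph{Membership in $\Delta_2^p$.} Let $h(G)$ be the number of levels of $G$. If $G=\Gen(\Omega)$, then by Lemma~\ref{lem:backbone}(2) the sets $\{(A,B)\in\Omega\mid A\subseteq W_i\}$, for $0\le i<h(G)$, decrease strictly. Hence $h(G)\le|\Omega|+1$. Since $H_t\subseteq R_t$, induction gives $W_i^{H_t}\subseteq W_i^{R_t}$, and so
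\[
h(H_t)\le h(R_t)\le(|\Omega_t|+1)\,h(H_{t-1}).
\]
Suppose $\Omega_t=\{([\mu],[\neg\mu])\}$. Then $[\neg\mu]\subseteq W_1^{H_t}\ne W$, so $[\mu]\not\subseteq W_i^{H_t}$ for $i\ge1$. By~\eqref{eq:op} and Lemma~\ref{lem:backbone}(2), $W_{i+1}^{H_t}\subseteq D_{H_{t-1}}(W_i^{H_t})$ for $i\geq1$. Induction gives $W_{i+1}^{H_t}\subseteq W_i^{H_{t-1}}$ for all $i\geq0$, and thus $h(H_t)\le h(H_{t-1})+1$.

For fixed $d$, all $G_t$ and $H_t$ therefore have at most $h$ levels, where $h$ is polynomial in the input length. Compute and store the summaries of all sets $W_i^{G_t}$ and $W_i^{H_t}$, in increasing order of $t$. When $H_t$ is processed, the stored summaries give $r_1(w),\dots,r_t(w)$ successively in polynomial time, for any world $w$. So each test $A\subseteq Y_t$ takes one NP query, and each threshold is found by binary search with NP queries. A threshold takes at most $h^2+2$ values, so every run of the method has polynomially many rounds. A last run and polynomially many NP queries decide the input pair.
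\end{proof}

\subsection{Discussion}

The three results of this section locate the cost of definite revision. An exponential dependence on the number of worlds is unavoidable if the result must be written out, even by generators. It disappears if the agent only has to answer queries and go on revising. A further reduction to time polynomial in the length of the formulas is impossible in general, unless $\mathrm P=\mathrm{PSPACE}$.

\begin{remark}
Our data structure grows with the history, and some such growth is necessary. Fix a world $v$, and revise the trivial algebra by $(A_1,\{v\}),\dots,(A_k,\{v\})$, where the $A_i$ are distinct subsets of $W\setminus\{v\}$ of size $\lfloor n/2\rfloor$. At every step $G^{\{v\}}$ has levels $W\setminus\{v\}$ and $\{v\}$, and it contains the current state $G$. By~\eqref{eq:pair}, the final state is generated by all $k$ pairs. By Lemma~\ref{lem:gen}, the $A_i$ are exactly the minimal sets $U$ with $U\gg\{v\}$. For $k\le2^{n/2}$ and large $n$, this gives $2^{\Omega(kn)}$ different states. Any exact representation therefore needs $\Omega(kn)$ bits on some of these histories, while $N_k=O(kn)$ for all of them.
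\end{remark}

\section{Conclusion}

We have extended the uniqueness theorem for revision with belief algebras to a classification of the operators satisfying all postulates except (RA4). For all these operators, iterated revision is described by one greatest fixed point. For the operator satisfying all six postulates, this description gives a polynomial-time algorithm on explicitly listed inputs, even though the resulting algebra may need exponentially many generators. On inputs given by formulas, inference is PSPACE-complete. When every piece of evidence is a plain formula, we have proved only the upper bound $\Delta_2^p$, and the exact complexity of that case remains open.

\end{document}
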